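# Monotone Convergence of Distributed Equilibrium Searching in Mobile Sponsored Content and Service Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Xiong, Niyato, Wang and Han modeled a sponsored content market as a two-level game among a network operator, several content providers and a population of users. Their main theorem states that a projection-based algorithm converges to a Nash equilibrium if the user-level sub-game has a unique equilibrium and the step size is small. In this paper, we give a short elementary proof that works for every step size. We assume positive budgets and continuous user payoffs, allowing the value $-\infty$ so that logarithmic utilities are covered. As in the original analysis, the inner loop returns the exact user equilibrium. The proof shows that the content providers' variables never increase, that their spending tends to zero, and that the prices eventually never decrease. No variational inequality theory or fixed-point theorem is used. The proof also avoids a co-coercivity inequality on which the original argument relies and which, as we show, is false.

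**Index Terms:** Sponsored content market, evolutionary game, projected gradient play, Nash equilibrium, monotone convergence.

## I. Introduction

In a sponsored content market, Content and Service Providers (CSPs) pay part of the fee that a Mobile Network Operator (MNO) charges to Mobile Users (MUs). The users' choices depend on subsidies, congestion and the popularity of each service, and these choices in turn determine the providers' costs. Wang et al. [1] described this feedback by a hierarchical game. They proposed an algorithm that alternates between the evolution of the user population and a projected gradient step by the providers.

Their main result [1, Theorem 4] asserts that this algorithm converges to a Nash Equilibrium (NE) from every feasible starting point, provided that the user-level sub-game has a unique NE and the step size is small enough. The argument in [1] has four ingredients: an existence theorem for quasi-variational inequalities, co-coercivity of the joint gradient mapping, a comparison of two trajectories, and the convergence theory of averaged non-expansive mappings. In this paper, we replace all four by an inspection of the signs of the gradients. Our contributions are as follows.

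1. We prove the convergence theorem using bounded monotone sequences and a simple fact about nearest points. The hypotheses are positive budgets, continuous user payoffs, and a unique user equilibrium computed exactly in the inner loop. The facts needed about the user population are also proved here, so no result of [1] is assumed.
2. Under these hypotheses, we remove the restriction on the step size and allow the initial strategies to violate the budgets. We cover both the projection onto the joint feasible set, which is not convex, and the projections onto the players' own convex sets.
3. We show that the co-coercivity inequality used in [1] fails, so the new proof also closes a gap.

Section II reviews earlier work, and Section III recalls the model. Section IV describes the equilibria at the two levels. Section V states the algorithm and the convergence theorem, and Section VI concludes. The theorem is proved in the Appendix.

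## II. Related Work

The model, the algorithm and the statement for small step sizes are due to [1], and we know of no other proof of that statement. A related sponsored data market with network effects was studied in [2]. Earlier, Korcak et al. [3] combined price competition among operators with an evolutionary user population that has logarithmic utilities and an outside option.

Our treatment of the user level is classical. The integral potential comes from Beckmann, McGuire and Winsten [4], and was developed for population games by Sandholm [5]. The use of relative entropy as a Lyapunov function goes back to Hofbauer, Schuster and Sigmund [6] and Zeeman [7]. See [8] for the general theory of stable games.

At the provider level, the closest idea is that gradient steps drive play to a corner of the strategy set when the gradients point strictly outward there. This gives convergence in finitely many steps to sharp or strict equilibria [9], [10]. Those equilibria are isolated, whereas the equilibria of the present game are not (see Remark 2). Moreover, our joint feasible set is non-convex and changes with time. We use instead that this set is closed under decreasing a coordinate. Best approximation by such downward sets has been studied in its own right [11], and we claim no novelty for the elementary Lemma 3 below. What is new is the convergence argument in the Appendix.

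## III. Network Model

### A. System Model

There are $M$ CSPs and a user population of mass $N>0$. The MNO chooses a subscription price $p_u$ and a bandwidth price $p_c$. CSP $j$ chooses a sponsorship level $\theta_j$ and a bandwidth $b_j$. The joint strategy $\mathbf a=(p_u,p_c,\theta_1,b_1,\dots,\theta_M,b_M)$ lies in the box
$$
\mathcal B=[0,\overline p_u]\times[0,\overline p_c]\times\big([0,1]\times[0,\infty)\big)^M .
$$
A population state $\mathbf x=(x_0,\dots,x_M)$ lies in the probability simplex $\mathcal X$. CSP $j$ has $n_j=Nx_j$ subscribers, and strategy $0$ means no subscription. The MUs' payoffs are $\pi_0^u=0$ and
$$
\pi_j^u(x_j,\mathbf a)=\gamma_{j,1}u_1(n_j,b_j)+\gamma_{j,2}u_2(n_j)-(1-\theta_j)p_u,\qquad 1\le j\le M, \tag{1}
$$
with $\gamma_{j,1},\gamma_{j,2}>0$. The function $u_1$, which may depend on $j$, models congestion, and $u_2$ models the network effect.

The spending of CSP $j$ is
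$$
s_j(\mathbf x,\mathbf a)=p_u\theta_jn_j+p_cb_j,
$$
and it may not exceed a budget $\overline c_j$. The payoffs of the CSPs and the MNO are
$$
\pi_j^c=u_j^{\rm CSP}(n_j)-s_j(\mathbf x,\mathbf a),\qquad
\pi^o=p_u\sum_{j=1}^M n_j+p_c\sum_{j=1}^M b_j, \tag{2}
$$
where $u_j^{\rm CSP}(n_j)$ is the worth of the subscribers to CSP $j$. The following regularity conditions are in force throughout.

**Assumption 1.** Each $\overline c_j$ is positive. The function $u_2:[0,N]\to\mathbb R$ is continuous, with $u_2(0)=0$. The function $u_1:[0,N]\times[0,\infty)\to[-\infty,\infty)$ is continuous, and for each $b$, $u_1(\cdot,b)$ is either real-valued or identically $-\infty$.

The value $-\infty$ accommodates the example $u_1(n,b)=\log\big(b/(o_j+n)\big)$, $o_j\ge1$, of [1] at $b=0$.

### B. Hierarchical Game Formulation

**Definition 1 (Follower sub-game NE).** A state $\mathbf x$ is a *follower NE* at $\mathbf a$ if
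$$
x_j>0\ \Longrightarrow\ \pi_j^u(x_j,\mathbf a)\ge\pi_k^u(x_k,\mathbf a)\qquad\text{for all } 0\le j,k\le M. \tag{3}
$$

For finite payoffs, (3) is equivalent to the form used in [1], namely $\sum_j(x_j-y_j)\pi_j^u(x_j,\mathbf a)\ge0$ for all $\mathbf y\in\mathcal X$.

**Definition 2 (NE [1, Eq. (10)]).** A pair $(\mathbf x,\mathbf a)\in\mathcal X\times\mathcal B$ is an *NE* if $\mathbf x$ is a follower NE at $\mathbf a$ and every provider plays a best response, with $\mathbf x$ and the other providers' strategies held fixed. The MNO optimizes over $[0,\overline p_u]\times[0,\overline p_c]$, and each CSP optimizes over the strategies within its budget.

**Remark 1.** In [1], the value $u_1(0,b)$ is reset to $0$, which may create a jump. We use the limit as $n\downarrow0$ instead, and this loses nothing. After the reset, an unused service pays $-(1-\theta_j)p_u\le0$, while under (3) every used strategy pays at least $\pi_0^u=0$. Hence every equilibrium in our convention is also an equilibrium after the reset. The reset does not affect interior population trajectories or the providers' payoffs.

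## IV. Analysis of the Equilibria

### A. Equilibrium in the User-level Sub-game

The uniqueness condition in [1, Eq. (21)] asks for a negative derivative of $\pi_j^u$ with respect to $x_j$. We need only its consequence:
$$
\text{for every } j\ge1 \text{ and } \mathbf a\in\mathcal B,\quad \pi_j^u(\cdot,\mathbf a)\text{ is strictly decreasing whenever it is finite.} \tag{4}
$$
Fix $\mathbf a$ and omit it from the notation. A service with payoff $-\infty$ is unused at every follower NE, because $\pi_0^u=0$. We delete such services. On the remaining strategies, the population follows the replicator dynamics
$$
\frac{dx_j}{d\tau}=x_j\Big(\pi_j^u(x_j)-\sum_k x_k\pi_k^u(x_k)\Big). \tag{5}
$$

**Lemma 1.** *A follower NE $\mathbf x^*$ exists at every $\mathbf a\in\mathcal B$. Under (4), it is unique, and every solution of (5) with positive initial coordinates converges to it.*

*Proof.* Let $\mathbf x^*$ maximize $\sum_j\int_0^{x_j}\pi_j^u(z)\,dz$ over the simplex. If (3) failed for some $j,k$, moving a little mass from $j$ to $k$ would increase this function. So $\mathbf x^*$ is a follower NE.

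Now assume (4). A state $\mathbf x\ne\mathbf x^*$ differs from $\mathbf x^*$ in some coordinate $j\ge1$. Comparing term by term gives
$$
W(\mathbf x):=\sum_j(x_j^*-x_j)\pi_j^u(x_j)>\sum_j(x_j^*-x_j)\pi_j^u(x_j^*)\ge0. \tag{6}
$$
Every follower NE has $W\le0$, which proves uniqueness.

The growth rates in (5) are bounded, so positive coordinates stay positive. Let $D=\sum_{j:x_j^*>0}x_j^*\log(x_j^*/x_j)$. Then $dD/d\tau=-W\le0$, and $D\ge\frac12\|\mathbf x-\mathbf x^*\|_1^2$ by Pinsker's inequality. Since $D$ is bounded below, $W\to0$ along some sequence of times tending to infinity. Along that sequence, (6) and compactness give $\mathbf x\to\mathbf x^*$, and hence $D\to0$. As $D$ is monotone, it tends to $0$ along the whole trajectory, so $\mathbf x(\tau)\to\mathbf x^*$. ∎

### B. Non-hierarchical Equilibrium at the Provider Level

**Lemma 2.** *All providers play best responses at $(\mathbf x,\mathbf a)\in\mathcal X\times\mathcal B$ if and only if*
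$$
s_j(\mathbf x,\mathbf a)=0\ \ (1\le j\le M),\qquad
(\overline p_u-p_u)\sum_{j=1}^M n_j=0,\qquad
(\overline p_c-p_c)\sum_{j=1}^M b_j=0. \tag{7}
$$

*Proof.* By (2), CSP $j$ minimizes $s_j\ge0$, and the feasible choice $\theta_j=b_j=0$ gives $s_j=0$. The price caps maximize the MNO's payoff, and its gain from moving to them is the sum of the two nonnegative products in (7). ∎

**Remark 2.** An NE exists without any concavity assumption: take both prices at their caps, all $\theta_j=b_j=0$, and any follower NE. However, the equilibria are economically degenerate. If the caps are positive, (7) forces $b_j=0$ and $\theta_jn_j=0$ for all $j$, and leaves $p_c$ arbitrary. With the logarithmic $u_1$, nobody then subscribes. The reason is that a CSP that treats its subscribers as fixed has no reason to spend. This remark concerns Definition 2 only, and not the Stackelberg equilibria also studied in [1].

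## V. Distributed Equilibrium Searching

### A. The Protocol and Its Convergence

The providers follow the gradients of (2) in their own variables, with the population state held fixed. Listed in the order of the coordinates of $\mathbf a$, these are
$$
\mathbf g(\mathbf x,\mathbf a)=\Big(\sum_{j=1}^M n_j,\ \sum_{j=1}^M b_j,\ -p_un_1,\ -p_c,\ \dots,\ -p_un_M,\ -p_c\Big). \tag{8}
$$
The protocol [1, Algorithm 3] takes a gradient step of size $\alpha>0$, averages with weight $\xi\in(0,1)$, and then projects. The first two operations amount to one step of size $h=\alpha\xi$.

> **Algorithm 1 (Distributed provider strategy updating [1]).** Start from $\mathbf a(0)\in\mathcal B$. For $t=0,1,\dots$:
>
> 1. Let $\mathbf x(t+1)$ be the follower NE at $\mathbf a(t)$.
> 2. Put $\mathbf z(t)=\mathbf a(t)+h\,\mathbf g(\mathbf x(t+1),\mathbf a(t))$.
> 3. Obtain $\mathbf a(t+1)$ by projecting $\mathbf z(t)$ onto the feasible set at $\mathbf x(t+1)$.

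As in the proof in [1], line 1 is the exact outcome of the population dynamics. Lemma 1 justifies this under (4).

The feasible set in line 3 is described in [1] both by a joint system of inequalities and as a family of convex sets, one for each player. We treat both readings.

- **Joint projection.** The point $\mathbf a(t+1)$ is any Euclidean nearest point to $\mathbf z(t)$ in $\mathcal C(\mathbf x(t+1))$, where
$$\mathcal C(\mathbf x)=\{\mathbf a\in\mathcal B: s_j(\mathbf x,\mathbf a)\le\overline c_j,\ 1\le j\le M\}.$$
This set is closed and contains $0$, so a nearest point exists.
- **Player-wise projection.** The MNO projects its block of $\mathbf z(t)$ onto its price box. Each CSP projects its block onto its own budget set, evaluated at $\mathbf x(t+1)$ and at either the old or the new prices.

We need one property of these projections. Inequalities between vectors are coordinatewise.

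**Lemma 3.** *Let $B$ be a finite product of closed intervals. Let $C\subseteq B$ be defined by finitely many constraints $f_j\le c_j$, where each $f_j$ is continuous and nondecreasing in every coordinate on $B$. Let $\mathbf v$ be a nearest point of $C$ to $\mathbf z$, and let $\hat{\mathbf z}$ be obtained by clipping each coordinate of $\mathbf z$ to its interval. Then $\mathbf v\le\hat{\mathbf z}$. If all the constraints $f_j\le c_j$ are strict at $\mathbf v$, then $\mathbf v=\hat{\mathbf z}$.*

*Proof.* If $v_i\ne\hat z_i$, moving $v_i$ slightly toward $\hat z_i$ keeps the point in $B$ and brings it closer to $\mathbf z$. Such a move must therefore leave $C$. A downward move cannot do so, and neither can a small upward move when all constraints are strict. ∎

**Theorem 1.** *Suppose that Assumption 1 holds and that the follower NE is unique at every $\mathbf a\in\mathcal B$, as is the case under (4). Then, for every $h>0$, every $\mathbf a(0)\in\mathcal B$ and either projection, the sequence $(\mathbf x(t),\mathbf a(t))$ of Algorithm 1 converges to an NE.*

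*Proof.* By Lemma 3 and the signs in (8), every coordinate of $\mathbf a(t)$ is eventually monotone, and the limit satisfies (7). The complete argument is in the Appendix. ∎

### B. Scope of the Theorem and Comparison with the Original Proof

**Remark 3 (Variants in [1]).** The averaging in [1] is also applied to the population state. The averaged states $\tilde{\mathbf x}(t+1)=(1-\xi)\tilde{\mathbf x}(t)+\xi\mathbf x(t+1)$ have the same limit as $\mathbf x(t)$. They do not affect $\mathbf a(t)$, since the outcome of line 1 depends only on the providers' strategies.

The auxiliary game in [1, Eq. (25)] omits strategy $0$. The proof in the Appendix never uses that strategy, so it applies unchanged, and so does Lemma 1 when $u_1$ is real-valued. For the logarithmic $u_1$ with $M\ge2$ and no strategy $0$, all payoffs equal $-\infty$ at zero bandwidth, and the uniqueness hypothesis itself fails.

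**Remark 4 (Positive budgets).** Positivity of the budgets is implicit in [1] and cannot be dropped. Take $M=1$, $\overline c_1=0$, $\overline p_c>0$ and $h<1$. The joint projection then keeps $(p_c,b_1)=(0,1)$ fixed forever, which violates (7).

**Remark 5 (Failure of co-coercivity).** Let $H=-(\pi_0^u,\dots,\pi_M^u,\mathbf g)$, regarded as a function of $\mathbf y=(\mathbf x,\mathbf a)$. The proof in [1] rests on the inequality
$$
(\mathbf y-\mathbf y')^\top\big(H(\mathbf y)-H(\mathbf y')\big)\ge\kappa\,\|H(\mathbf y)-H(\mathbf y')\|^2
$$
for some $\kappa>0$. Take two feasible points with finite payoffs that differ only in $p_c$, by $\varepsilon\ne0$. By (1) and (8), only the $M$ bandwidth components of $H$ change, each by $\varepsilon$. The left-hand side is $0$, while the right-hand side is $\kappa M\varepsilon^2>0$.

**Remark 6 (Simulations).** The discussion of the simulations in [1, Section VI] describes CSPs raising their sponsorship levels. Under the printed update, these levels never increase (Step 1 in the Appendix). Theorem 1 concerns the printed update, and we make no claim about those experiments.

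## VI. Conclusion

We have given an elementary proof that the distributed algorithm of [1] converges to an NE, for every step size. The hypotheses are positive budgets, continuous user payoffs, and a unique user equilibrium that is computed exactly. Convergence follows from the fixed signs of the providers' gradients. The same signs show that no CSP spends anything at the limit. A protocol meant to sustain sponsorship in this model would have to let the CSPs anticipate the users' response.

## Appendix

### Proof of Theorem 1

Write $n_j(t)=Nx_j(t)$ and $[r]_+=\max\{r,0\}$. All sums run over $1\le j\le M$. By (8), clipping $\mathbf z(t)$ to $\mathcal B$ gives the point $\hat{\mathbf a}(t)$ with coordinates
$$
\begin{aligned}
\hat p_u(t)&=\min\Big\{\overline p_u,\ p_u(t)+h\sum_j n_j(t+1)\Big\}, &
\hat\theta_j(t)&=\big[\theta_j(t)-hp_u(t)n_j(t+1)\big]_+,\\
\hat p_c(t)&=\min\Big\{\overline p_c,\ p_c(t)+h\sum_j b_j(t)\Big\}, &
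\hat b_j(t)&=\big[b_j(t)-hp_c(t)\big]_+ .
\end{aligned}
$$
Each $s_j(\mathbf x,\cdot)$ is nondecreasing in every coordinate on $\mathcal B$. Lemma 3, applied jointly or block by block, therefore gives $\mathbf a(t+1)\le\hat{\mathbf a}(t)$.

**Step 1: The CSPs' variables never increase, and spending vanishes.** The last inequality yields
$$
\theta_j(t)-\theta_j(t+1)\ge\min\{\theta_j(t),\,hp_u(t)n_j(t+1)\},\qquad
b_j(t)-b_j(t+1)\ge\min\{b_j(t),\,hp_c(t)\}.
$$
So $\theta_j(t)$ and $b_j(t)$ are nonincreasing and nonnegative. They converge, and hence both minima tend to $0$. If the minimum of two bounded nonnegative sequences tends to $0$, so does their product. Thus
$$
p_u(t)\,\theta_j(t)\,n_j(t+1)\to0,\qquad p_c(t)\,b_j(t)\to0. \tag{9}
$$

**Step 2: The prices eventually never decrease.** We claim that, for all large $t$,
$$
p_u(t+1)=\hat p_u(t)\ge p_u(t),\qquad p_c(t+1)=\hat p_c(t)\ge p_c(t). \tag{10}
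$$
For the player-wise projection, this holds by definition. For the joint projection, Lemma 3 gives (10) whenever
$$
p_u(t+1)\,\theta_j(t+1)\,n_j(t+1)+p_c(t+1)\,b_j(t+1)<c:=\min_k\overline c_k\qquad\text{for all } j. \tag{11}
$$
By (9), there is a $T$ such that the second term in (11) is less than $c/2$ for all $j$ and all $t\ge T$. Put $\delta=c/(2N)$. If $t\ge T$ and $p_u(t+1)\le\delta$, then (11) holds, and so $p_u(t+1)\ge p_u(t)$. Hence
$$
p_u(t+1)\ge\min\{p_u(t),\delta\}\qquad(t\ge T).
$$
It follows that either $p_u(t)=0$ for all $t\ge T$, or $p_u(t)$ is eventually bounded away from $0$. In the second case, (9) gives $\theta_j(t+1)n_j(t+1)\le\theta_j(t)n_j(t+1)\to0$. In both cases, the first term in (11) tends to $0$. So (11), and with it (10), holds for all large $t$.

**Step 3: The limit is an NE.** Every coordinate of $\mathbf a(t)$ is bounded and eventually monotone, so $\mathbf a(t)\to\mathbf a^*\in\mathcal B$.

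Let $\mathbf x'$ be the limit of a subsequence of $\mathbf x(t+1)$. If $x_j'>0$, then eventually along this subsequence $x_j(t+1)>0$, and so
$$\pi_j^u(x_j(t+1),\mathbf a(t))\ge\pi_k^u(x_k(t+1),\mathbf a(t))\qquad\text{for all } k.$$
By continuity, $\mathbf x'$ satisfies (3) at $\mathbf a^*$. Since $\mathcal X$ is compact and the follower NE $\mathbf x^*$ at $\mathbf a^*$ is unique, $\mathbf x(t)\to\mathbf x^*$.

Finally, (9) gives $s_j(\mathbf x^*,\mathbf a^*)=0$ for all $j$. Passing to the limit in (10) gives
$$
p_u^*=\min\Big\{\overline p_u,\ p_u^*+h\sum_j n_j^*\Big\},\qquad
p_c^*=\min\Big\{\overline p_c,\ p_c^*+h\sum_j b_j^*\Big\}.
$$
So each price is at its cap unless the corresponding sum is zero. This is (7), and $(\mathbf x^*,\mathbf a^*)$ is an NE by Lemma 2. ∎
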